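\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf An Elementary Proof of Identifiability for\\
Functional Hidden Semi-Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regimes of a hidden semi-Markov model can be interpreted only if the law of the observations determines them. Suherlan, Porcu and Maruotti proved this for sequences of curves with state-specific principal subspaces and Gaussian, contaminated-Gaussian or multivariate-$t$ emissions. Their proof takes its analytic content from three theorems on finite mixtures. We prove the full result by a short argument that uses none of these theorems. Linear independence of the $t$ densities is read from the density formula at a nearest complex singularity, without characteristic functions or Bessel functions. One expectation identity then identifies the emissions and the hidden path together, for all three families. The argument also extends to observation windows that begin inside a regime.
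\end{abstract}

\noindent{\it Keywords:} Analytic continuation; Contaminated Gaussian distribution; Dual basis; Multivariate-$t$ distribution; Sojourn distribution.

\section{Introduction}\label{sec:intro}

Curves recorded one after another, such as daily pollution profiles, often pass through regimes that last for several observations. \citet{SPM} model such data by a hidden semi-Markov model (HSMM) in which each state has its own duration law and its own functional principal subspace, in the sense of \citet{BJ}. Their main theoretical result (Proposition~1, Appendix~D) states that the law of a finite observation window determines all parameters, apart from the state labels and the choice of bases in eigenspaces.

The difficulty in that result lies in the emissions, and the original proof, the only one we know, refers it to the theory of finite mixtures. It uses the identifiability of Gaussian mixtures \citep{YS}, the identifiability of $t$ mixtures with varying degrees of freedom \citep{HMG}, and the equivalence between identifiability and linear independence \citep{YS}. The $t$ case is the hardest. The classical method isolates a component that dominates the others in some limit \citep{T63}, but $t$ densities with equal degrees of freedom have tails of the same order. \citet{HMG} work instead with a general criterion on the characteristic generators of elliptical laws, which for the $t$ family involves the asymptotics of a modified Bessel function. More recently, \citet{FMR} derived the Gaussian case from Borel's theorem on entire functions, while still relying on \citet{HMG} for the $t$ case.

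We simplify the proof in two ways. First, we find the dominant term in the $t$ densities themselves. On a suitable complex line, one of them blows up no later than the others, and faster than any that blow up at the same point. This handles location, scale and degrees of freedom at once. Second, we identify the law of the sequence of parameters that generate the observations, by a single identity. It replaces three separate stages of the original proof: decomposition of the first marginal, linear independence of the state densities (with a special argument under contamination), and linear independence of their tensor products. The two remaining steps, which read the dynamics from the first run and the subspaces from an eigendecomposition, are those of \citet{SPM} and are given in full. Beyond linear algebra and elementary probability, the only theorem used is that a holomorphic function on a horizontal strip around the real axis vanishes identically if it vanishes on that axis.

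The devices involved have precedents. Reduction to a generic direction appears in \citet{YS}. Continuation to a branch point along a complex line is used for generalized multiquadrics by \citet{SV}; this is the closest argument we know to our treatment of the $t$ family, in which the shape matrices and exponents vary as well as the centers. Dual bases were used to estimate mixing proportions by \citet{Robbins}. The idea of identifying a hidden Markov model through the law of its parameter sequence is that of \citet{Leroux}, who relies on \citet{T67}. Section~\ref{sec:model} recalls the model, Section~\ref{sec:id} states and proves the result, and Section~\ref{sec:conclusion} concludes.

\section{Functional representation and hidden semi-Markov model}\label{sec:model}

\subsection{Observations and state-specific subspaces}

The data are independent sequences of curves with common parameters. We use only a longest sequence, and write $L$ for its length. Its $\ell$-th curve is $\xi(t)\bm c_\ell$, where $\bm c_\ell\in\mathbb R^R$ and $\xi$ is a fixed matrix of basis functions with positive-definite Gram matrix $W$. Given the hidden states $S_1,\ldots,S_L\in\{1,\ldots,K\}$, the $\bm c_\ell$ are independent with densities $f_{S_\ell}$. State $k$ has location $\bm\mu_k\in\mathbb R^R$ and a scale matrix $\Sigma_k$ defined by
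\begin{equation}\label{eq:scale}
W^{1/2}\Sigma_kW^{1/2}
=U_k\operatorname{diag}(a_{k1},\ldots,a_{kd_k})U_k^\top+b_k(I_R-U_kU_k^\top),
\end{equation}
where $U_k$ has $d_k$ orthonormal columns. The fixed isometry $\bm u\mapsto\xi W^{-1/2}\bm u$ sends these columns to the functional principal directions, so subspaces of curves are identified as soon as the corresponding subspaces of $\mathbb R^R$ are.

\subsection{Emission families}

For positive-definite $\Sigma$ and $\nu>0$, put $\Delta(\bm c)=(\bm c-\bm\mu)^\top\Sigma^{-1}(\bm c-\bm\mu)$. The Gaussian and $t$ \emph{kernels} are the probability densities
\[
g_{(\bm\mu,\Sigma)}(\bm c)\propto e^{-\Delta(\bm c)/2},
\qquad
g_{(\bm\mu,\Sigma,\nu)}(\bm c)\propto\{1+\Delta(\bm c)/\nu\}^{-(\nu+R)/2}.
\]
In the Gaussian, multivariate-$t$ and contaminated-Gaussian models, $f_k$ equals, respectively,
\[
g_{(\bm\mu_k,\Sigma_k)},\qquad
g_{(\bm\mu_k,\Sigma_k,\nu_k)},\qquad
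\alpha_kg_{(\bm\mu_k,\Sigma_k)}+(1-\alpha_k)g_{(\bm\mu_k,\eta_k\Sigma_k)},
\]
with $0<\alpha_k<1$ and $\eta_k>1$.

\subsection{Explicit-duration dynamics}

The first state is $k$ with probability $\rho_k$. On entering state $k$, the process stays for $u\ge1$ observations with probability $\varphi_k(u)=\varphi(u;\bm\beta_k)$, where $\varphi$ is a specified duration family. Independently of that duration, it then moves to state $h$ with probability $p^\ast_{kh}$. The matrix $P^\ast=(p^\ast_{kh})$ is stochastic with zero diagonal. The last visit may continue past time $L$.

\section{Identifiability of the functional HSMM}\label{sec:id}

\subsection{Assumptions and principal result}

The conditions below are numbered as in \citet{SPM}. The constraints already imposed in Section~\ref{sec:model} are not repeated.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item[\textup{(A1)}] Every $\rho_k$ is positive.
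\item[\textup{(A2)}] No two of $f_1,\ldots,f_K$ coincide. In the contaminated model, no two of $\bm\mu_1,\ldots,\bm\mu_K$ coincide, and hence neither do any two of the $2K$ kernels.
\item[\textup{(A3)}] For all $k$, $1\le d_k<R$ and $a_{k1}\ge\cdots\ge a_{kd_k}>b_k>0$.
\item[\textup{(A4)}] The map $\bm\beta\mapsto(\varphi(u;\bm\beta))_{1\le u<L}$ is injective, and its value at each $\bm\beta_k$ is a nonzero vector.
\item[\textup{(A5)}] The first state is entered at time $1$, so the first duration has law $\varphi_{S_1}$.
\end{enumerate}
\end{assumption}

\begin{proposition}[\citealp{SPM}]\label{prop}
Fix $K\ge2$, the basis, the duration family and one of the three emission families. Under Assumption~\ref{ass}, the law of $(\bm c_1,\ldots,\bm c_L)$ determines, up to one permutation of the states,
\[
\bm\rho,\quad P^\ast,\quad\text{and}\quad
\bm\beta_k,\ f_k,\ \bm\mu_k,\ d_k,\ a_{k1},\ldots,a_{kd_k},\ b_k,\ U_kU_k^\top
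\quad(k=1,\ldots,K),
\]
together with $\nu_k$ in the $t$ model and $(\alpha_k,\eta_k)$ in the contaminated model. It also determines the eigenspace of \eqref{eq:scale} for each leading eigenvalue. Thus a column of $U_k$ with a simple eigenvalue is determined up to sign, and columns sharing an eigenvalue are determined up to an orthogonal change of basis.
\end{proposition}

\subsection{Emission identification lemma}

\begin{lemma}\label{lem}
In either the Gaussian or the $t$ family, finitely many kernels with pairwise distinct parameters are linearly independent.
\end{lemma}

\begin{proof}
Suppose there is a linear relation. Discard the terms with zero coefficient and absorb the normalizing constants into the remaining coefficients $w_j\ne0$. Note that finitely many distinct polynomials on $\mathbb R^R$ take distinct values at some $\bm v\ne\bm0$, because the product of their differences is a nonzero polynomial.

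\emph{Gaussian kernels.} The relation reads $\sum_jw_je^{-Q_j}=0$, where the polynomials
\[
Q_j(\bm c)=\tfrac12\bm c^\top\Sigma_j^{-1}\bm c-\bm\mu_j^\top\Sigma_j^{-1}\bm c
\]
are distinct and vanish at $\bm0$. Choose $\bm v$ at which their values are distinct. For $j\ne h$, the polynomial $Q_j(x\bm v)-Q_h(x\bm v)$ in $x$ is nonconstant, so it tends to $\pm\infty$ as $x\to\infty$. Number the terms so that $Q_1(x\bm v)$ is eventually the smallest. Evaluating the relation at $x\bm v$, multiplying by $e^{Q_1(x\bm v)}$ and letting $x\to\infty$ gives $w_1=0$, a contradiction.

\emph{Multivariate-$t$ kernels.} The relation reads $\sum_jw_jq_j^{-s_j}=0$, where
\[
q_j(\bm c)=1+(\bm c-\bm\mu_j)^\top M_j(\bm c-\bm\mu_j),
\qquad M_j=(\nu_j\Sigma_j)^{-1},\qquad s_j=(\nu_j+R)/2,
\]
and the triples $(\bm\mu_j,M_j,s_j)$ are distinct. Choose $\bm v\ne\bm0$ so that different matrices $M_j$ give different values $\kappa_j=\bm v^\top M_j\bm v$. Number the terms so that $(\kappa_1,s_1)$ is lexicographically maximal, and scale $\bm v$ so that $\kappa_1=1$. For $z=x+\mathrm iy$, the polynomial $q_j(\bm\mu_1+z\bm v)$ satisfies
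\begin{equation}\label{eq:real}
\operatorname{Re}q_j(\bm\mu_1+z\bm v)=q_j(\bm\mu_1+x\bm v)-\kappa_jy^2\ \ge\ 1-y^2 .
\end{equation}
Hence $F(z)=\sum_jw_jq_j(\bm\mu_1+z\bm v)^{-s_j}$, defined with principal powers, is holomorphic on the strip $|y|<1$. It vanishes on the real axis, and therefore on the strip.

Now take $z=\mathrm iy$ and let $y\uparrow1$. The real part in \eqref{eq:real} tends to $q_j(\bm\mu_1)-\kappa_j$. This limit is positive, and the $j$-th term of $F$ stays bounded, unless $\bm\mu_j=\bm\mu_1$ and $\kappa_j=1$. In that case $M_j=M_1$, the term equals $w_j(1-y^2)^{-s_j}$, and $s_j<s_1$ if $j\ne1$. Consequently
\[
0=(1-y^2)^{s_1}F(\mathrm iy)\longrightarrow w_1,
\]
a contradiction.
\end{proof}

\subsection{Proof of the identifiability proposition}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $\Psi_\ell$ be the parameter of the kernel that generates $\bm c_\ell$. When $S_\ell=k$, it is $(\bm\mu_k,\Sigma_k)$ in the Gaussian model and $(\bm\mu_k,\Sigma_k,\nu_k)$ in the $t$ model. In the contaminated model it is $(\bm\mu_k,\Sigma_k)$ with probability $\alpha_k$ and $(\bm\mu_k,\eta_k\Sigma_k)$ otherwise, independently over $\ell$ given the states. In every case, given $\Psi_1,\ldots,\Psi_L$, the observations are independent with densities $g_{\Psi_\ell}$. Consider a second parameter value, marked by primes, that gives the observations the same law.

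\emph{Step 1: the kernel sequence.}
Take all the kernels that occur under either parameter value. They are finite in number, continuous, bounded and integrable, so by Lemma~\ref{lem} they are linearly independent in $L^2(\mathbb R^R)$. Their span therefore has a dual basis, consisting of bounded functions $e_\psi$ with $\int e_\psi g_\chi=\mathbf 1\{\psi=\chi\}$. Conditioning on $\Psi_1,\ldots,\Psi_L$ gives
\begin{equation}\label{eq:dual}
\mathbb E\prod_{\ell=1}^Le_{\psi_\ell}(\bm c_\ell)
=\Pr(\Psi_1=\psi_1,\ldots,\Psi_L=\psi_L).
\end{equation}
The left side is the same under both parameter values. Hence so is the law of $(\Psi_1,\ldots,\Psi_L)$.

\emph{Step 2: states and emissions.}
Let $\tau(\psi)$ be the location part of $\psi$ in the contaminated model, and $\psi$ itself in the other two. Then $\tau(\Psi_\ell)=\tau_{S_\ell}$ for constants $\tau_1,\ldots,\tau_K$, which are distinct by (A2). By (A1), each is an atom of the law of $\tau(\Psi_1)$, and so appears among $\tau'_1,\ldots,\tau'_K$. Relabel the primed states so that $\tau'_k=\tau_k$. Now $S_\ell$ is the same function of $\Psi_\ell$ under both parameter values, so the law of $(\Psi_1,S_1,\ldots,S_L)$ is determined.

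This gives $\rho_k=\Pr(S_1=k)$ and the law of $\Psi_1$ given $S_1=k$. In the Gaussian and $t$ models, the latter is a point mass at the emission parameter. In the contaminated model it has two atoms: the one whose scale matrix has the smaller trace is $(\bm\mu_k,\Sigma_k)$, its mass is $\alpha_k$, and the ratio of the larger trace to the smaller is $\eta_k$. Thus $f_k$, $\bm\mu_k$, $\Sigma_k$ and, where present, $\nu_k$ or $(\alpha_k,\eta_k)$ are determined.

\emph{Step 3: durations and transitions.}
By (A5) and the zero diagonal of $P^\ast$,
\begin{equation}\label{eq:run}
\Pr(S_1=\cdots=S_u=k,\ S_{u+1}=h)=\rho_k\varphi_k(u)p^\ast_{kh},
\qquad h\ne k,\quad 1\le u<L.
\end{equation}
Summing over $h$ and dividing by $\rho_k$ gives $\varphi_k(u)$ for $u<L$, and hence $\bm\beta_k$ by (A4). One of these masses is positive, again by (A4), and for that $u$ equation~\eqref{eq:run} gives $p^\ast_{kh}$.

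\emph{Step 4: functional subspaces.}
The matrix \eqref{eq:scale} is now determined. By (A3), its smallest eigenvalue is $b_k$, and its eigenvalues above $b_k$, listed with multiplicity, are $a_{k1},\ldots,a_{kd_k}$. Their number is $d_k$. For each such eigenvalue $a$, the columns of $U_k$ with $a_{kj}=a$ form an orthonormal basis of its eigenspace, and $U_kU_k^\top$ is the orthogonal projector onto the sum of these eigenspaces. This proves the remaining assertions.
\end{proof}

\subsection{Scope of the argument}

The following remarks are not needed for Proposition~\ref{prop}.

\begin{remark}[Competing parameters and the number of states]
\normalfont
The proof does not require the primed parameter to satisfy (A1), (A2) or the positivity condition in (A4). Moreover, among models that do satisfy (A1) and (A2), $K$ need not be known: Step~1 does not involve it, and it equals the number of atoms of the law of $\tau(\Psi_1)$.
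\end{remark}

\begin{remark}[Left-censored sequences]
\normalfont
For a window that opens inside a regime, \citet[Appendix~C.1]{SPM} give the first run the law
\[
\varphi^0_k(u)=\frac1{E_k}\sum_{n\ge u}\varphi_k(n),
\qquad E_k=\sum_{n\ge1}n\varphi_k(n)<\infty,
\]
and their Remark~1 leaves identifiability in this case open. Let $L\ge2$. Steps~1, 2 and~4 are unchanged, and \eqref{eq:run} holds with $\varphi^0_k$ in place of $\varphi_k$. Since $\varphi_k^0(1)=1/E_k>0$, it determines $P^\ast$, the mean $E_k$, and
\[
\varphi_k(u)=E_k\{\varphi_k^0(u)-\varphi_k^0(u+1)\},\qquad 1\le u\le L-2.
\]
Under (A1)--(A3), the conclusion of Proposition~\ref{prop} therefore holds whenever the mean and the first $L-2$ masses determine $\bm\beta_k$.

This covers the three duration families of \citet{SPM}. A shifted Poisson law is determined by its mean. For a shifted negative-binomial law with mean $1+m>1$ and size $r$, the mass $\varphi(1)=(1+m/r)^{-r}$ is strictly decreasing in $r$, so $L\ge3$ suffices. For an unrestricted law on $\{1,\ldots,V_{\max}\}$ with $V_{\max}\le L$, the masses at $L-1$ and $L$ are recovered from the total mass and the mean.
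\end{remark}

\section{Conclusion}\label{sec:conclusion}

Identifiability of the functional HSMM follows from two observations. Any finite set of Gaussian kernels, or of $t$ kernels, has a member that dominates the rest along a real or complex line. The resulting dual basis expresses the law of the hidden kernel sequence through expectations of the observations. Neither observation uses the semi-Markov property, so Steps~1, 2 and~4 apply to any hidden state process satisfying (A1)--(A3). For other dynamics, such as calendar-dependent transitions, it remains only to decide whether the law of the state path determines their parameters.

\end{document}
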